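\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,parskip}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bbA}{\mathrm{A}}
\newcommand{\bbI}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Lasso Rate for Value Functions]{A Short Proof of the Lasso Rate for Value Functions in Dynamic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the mean square rate for the Lasso estimator of the value function due to Chernozhukov, Newey, and Semenova. We bound approximation and first-stage errors in mean square and leave only sampling noise to the penalty. The rate then follows from one evaluation of the criterion and one maximal inequality, with no population Lasso, support bound, or cone condition. The argument also covers the dynamic dual representation and gives a faster rate under a smaller penalty. We make explicit a first-stage condition that the original proof uses, and show by example that the theorem fails without a condition of this kind.
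\end{abstract}

\maketitle

\section{Introduction}

Value functions summarize the payoffs of forward-looking agents and are the basis of welfare comparisons in dynamic models \citep{Rust,HotzMiller}. \citet*{CNS}, henceforth CNS, develop debiased inference on linear functionals of the value function when the state is high-dimensional. Their main theorem, Theorem 7.1, says that a Lasso estimator of the value function converges in mean square at rate $n^{-2d\xi/(2\xi+1)}$, up to an arbitrarily small power of $n$. Here $\xi$ measures approximate sparsity and $n^{-d}$ is the first-stage rate. Their Theorem 7.2 is the same statement for the dynamic dual representation.

This paper proves both theorems by a direct argument. The proof in CNS introduces a population projection and a population Lasso, bounds the support of the latter, places the estimation error in a cone, and compares sample and population Gram matrices on that cone. Several of these steps are carried over from Lemmas A1--A6 of \citet*{AutoDML}. The population Lasso appears because the penalty is asked to dominate every coordinate of the gradient of the criterion, which it need not do at a sparse approximation of the value function.

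We avoid this requirement. Given the first stage, the gradient at the sparse approximation is the sum of its mean and sampling noise. The mean contains all approximation and first-stage errors. It is a small linear functional in mean square, so the curvature of the criterion absorbs it. The noise is small in every coordinate, so the penalty absorbs it. The resulting inequality bounds both the sample quadratic form and the $\ell_1$ norm of the estimation error by multiples of its mean square norm, and one substitution gives the rate.

A second contribution concerns the hypotheses. The proof in CNS uses entrywise convergence of a sample Gram matrix, which mean square convergence of the first stage does not imply. We prove the theorem under that entrywise condition, and also when it is replaced by boundedness of the first-stage fitted values. If neither is imposed, we show that the estimator may fail to exist. As side results, we drop the upper bound on eigenvalues assumed in CNS and show that a smaller penalty makes the first-stage error enter the rate additively.

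\subsection{Literature Review}

The closest work is the proof in Appendix B.1 of CNS, which is the only earlier proof of the theorem known to us. It builds on the analysis of Lasso minimum distance estimators in \citet*{AutoDML} and \citet{Bradic}. The estimator, the rate, and the use of the norm bounds \eqref{eq:norm} are due to CNS; see \citet{ChenQi} for related well-posedness results.

Our tools come from the literature on Lasso regression. Comparing the criterion at two points and splitting the $\ell_1$ norm over a support is standard; see \citet{BTW} and \citet{BRT}. \citet{BC} bound the approximation error by the Cauchy--Schwarz inequality in the sample norm, and \citet{vdGB} compare Gram matrices entrywise. Lemma \ref{lem:basic} below is a variant of Theorem 1 in \citet{LW}, which treats an exactly sparse target under an $\ell_1$ side constraint. Our condition \eqref{eq:curv} is their lower restricted eigenvalue condition written in the mean square norm, and \eqref{eq:score} is their deviation condition with a mean square term added.

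Finally, we draw on work about plug-in extremum estimators. Nuisance errors are bounded in mean square in \citet{FS} and, for unpenalized estimators, in Appendix D of CNS. We apply this idea to the Lasso. \citet{NSS} use an orthogonal loss to obtain a penalty that depends on the square of the first-stage rate; Corollary \ref{cor:fast} has a penalty of that order without orthogonality, although its error bound remains linear in the first-stage rate.

The remaining sections proceed as follows. Section \ref{sec:setup} defines the estimator. Section \ref{sec:main} states and discusses the results, and Section \ref{sec:concl} sums up. Appendix \ref{sec:proofs} contains the entire proof of the main theorem. Appendix \ref{sec:related} proves the related results.

\section{Setup}
\label{sec:setup}

Let $(X_t)$ be a strictly stationary Markov process, and write $X_-$, $X$, $X_+$ for the states at times $-1$, $0$, $1$. For functions of the state, put $\ip{f}{g}=\E[f(X)g(X)]$ and $\|f\|^2=\ip{f}{f}$. For vectors and matrices, $|\cdot|_1$ is the sum and $|\cdot|_\infty$ the maximum of the absolute entries. Given a discount factor $\beta\in[0,1)$ and a square integrable reward $\zeta_0$, the value function $V_0(X)=\sum_{t\ge0}\beta^t\E[\zeta_0(X_t)\mid X]$ solves
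\begin{equation}
\label{eq:bellman}
TV_0=\zeta_0,\qquad T=\bbI-\bbA_0,\qquad (\bbA_0f)(x)=\beta\E[f(X_+)\mid X=x].
\end{equation}
Jensen's inequality and stationarity give $\|\bbA_0f\|\le\beta\|f\|$, and therefore
\begin{equation}
\label{eq:norm}
(1-\beta)\|f\|\le\|Tf\|\le2\|f\|.
\end{equation}

Let $b=(b_1,\dots,b_p)'$ be a dictionary of functions, which may change with $n$. The data are i.i.d.\ copies $Z_1,\dots,Z_n$ of a vector $Z$ containing $(X,X_+)$. An independent hold-out sample provides estimates $\widehat\zeta$ of $\zeta_0$ and $\widehat\bbA b_j$ of $\bbA_0b_j$. We extend $\widehat\bbA$ linearly to the span of $b$, set $\widehat T=\bbI-\widehat\bbA$, and write $\|\widehat\bbA-\bbA_0\|$ for the mean square operator norm on that span. Define
\[
\widehat G=\frac1n\sum_{i=1}^n\widehat Tb(X_i)\,\widehat Tb(X_i)',\qquad
\widehat M=\frac1n\sum_{i=1}^n\big(b(X_i)-\beta b(X_{i+})\big)\widehat\zeta(X_i).
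\]
For a penalty level $r=r_n>0$, the estimator of CNS is $\widehat V=b'\widehat\rho$, where $\widehat\rho$ minimizes
\begin{equation}
\label{eq:Q}
Q(\rho)=\rho'\widehat G\rho-2\widehat M'\rho+r|\rho|_1,\qquad \rho\in\mathrm{R}^p.
\end{equation}

\section{Mean Square Convergence for Lasso Estimators}
\label{sec:main}

\subsection{Value Function}

Assumption \ref{ass:main} collects the conditions of CNS.

\begin{assumption}
\label{ass:main}
For some constants $C>1$, $\lambda>0$, $\xi>1/2$, and $d\in(0,1/2)$, the following hold with $\varepsilon_n=n^{-d}$.
\begin{enumerate}
\item For every positive integer $s\le\varepsilon_n^{-2/(2\xi+1)}$, some $\bar\rho$ with at most $s$ nonzero entries satisfies $\|V_0-b'\bar\rho\|\le Cs^{-\xi}$.
\item The smallest eigenvalue of $\E[b(X)b(X)']$ is at least $\lambda$.
\item $|b(X)|_\infty\le C$ almost surely.
\item $p\le Cn^C$, $\varepsilon_n=o(r)$, and $r=o(n^c\varepsilon_n)$ for every $c>0$.
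\item $\|\widehat\zeta-\zeta_0\|+\|\widehat\bbA-\bbA_0\|=o_P(\varepsilon_n)$.
\end{enumerate}
\end{assumption}

This is Assumption 7.1 of CNS without the upper bound on eigenvalues. We have corrected the sign of the exponent in (1): the printed range of $s$ is eventually empty, and their proof uses $s$ of the order shown here.

The sequence $\varepsilon_n$ appears in the assumption of CNS but is defined only in their proof. There it is an entrywise rate of convergence of $\widehat G$ and $\widehat M$ to
\[
G=\E[Tb(X)\,Tb(X)'],\qquad M=\E[Tb(X)\,\zeta_0(X)],
\]
and it is equated to $n^{-d}$ by an appeal to concentration of sample averages. That appeal needs some control of the size of $\widehat\bbA b$. One may therefore read the theorem as presuming either bounded fitted values or the entrywise rate itself. We allow both readings.

\begin{assumption}
\label{ass:first}
At least one of the following holds.
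\begin{enumerate}
\item[(A)] $\operatorname{ess\,sup}_x|\widehat\bbA b(x)|_\infty=O_P(1)$.
\item[(B)] $|\widehat G-G|_\infty+|\widehat M-M|_\infty=O_P(\varepsilon_n)$.
\end{enumerate}
\end{assumption}

Condition (B) is the premise of Step 0 in the proof of CNS, so Assumption \ref{ass:first} excludes no case to which that proof applies. Proposition \ref{prop:counter} shows that the assumption cannot be omitted.

\begin{theorem}[Mean Square Rate for the Value Function]
\label{thm:value}
Under Assumptions \ref{ass:main} and \ref{ass:first}, there is a constant $C_1$ such that, with probability tending to one, $Q$ attains its minimum and every minimizer satisfies $\|\widehat V-V_0\|\le C_1r^{2\xi/(2\xi+1)}$. In particular, for every $c>0$,
\begin{equation}
\label{eq:rate}
\|\widehat V-V_0\|=o_P\big(n^c\,n^{-2d\xi/(2\xi+1)}\big).
\end{equation}
\end{theorem}

Equation \eqref{eq:rate} is the conclusion of Theorem 7.1 in CNS. We derive it from the following deterministic lemma, in which $\eta$ measures bias and $\tau$ measures noise.

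\begin{lemma}[Error Bound for a Penalized Quadratic Criterion]
\label{lem:basic}
Let $Q$ be as in \eqref{eq:Q} for any vector $\widehat M$ and any positive semidefinite matrix $\widehat G$. Let Assumption \ref{ass:main}(2) hold, and let $\bar\rho$ have at most $s$ nonzero entries. Suppose that $\kappa>0$ and $\eta,\tau\ge0$ satisfy, for all $\Delta\in\mathrm{R}^p$,
\begin{align}
(\widehat M-\widehat G\bar\rho)'\Delta&\le\eta\|b'\Delta\|+\tau|\Delta|_1,\label{eq:score}\\
\kappa\|b'\Delta\|^2&\le\Delta'\widehat G\Delta+\tau|\Delta|_1^2.\label{eq:curv}
\end{align}
Put $K=2\eta+2r\sqrt{s/\lambda}$. If $4\tau\le r$ and $8\tau K^2\le\kappa r^2$, then $Q$ attains its minimum, and every minimizer satisfies $\|b'(\widehat\rho-\bar\rho)\|\le2K/\kappa$.
\end{lemma}

\subsection{Dynamic Dual Representation}

Consider a welfare metric $\E[m(Z,V_0)]$, where $m$ is known and $\E[m(Z,f)]=\ip{w_0}{f}$ for a square integrable weight $w_0$. Its dynamic dual representation $\alpha_0$ solves
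\[
T^*\alpha_0=w_0,\qquad T^*=\bbI-\bbA_0^*,\qquad(\bbA_0^*f)(x)=\beta\E[f(X_-)\mid X=x].
\]
Given a hold-out estimate $\widehat T^*=\bbI-\widehat\bbA^*$, the estimator $\widehat\alpha=b'\widehat\rho$ is obtained from \eqref{eq:Q} with
\[
\widehat G=\frac1n\sum_{i=1}^n\widehat T^*b(X_i)\,\widehat T^*b(X_i)',\qquad
\widehat M_j=\frac1n\sum_{i=1}^nm(Z_i,\widehat T^*b_j).
\]

\begin{theorem}[Mean Square Rate for the Dynamic Dual Representation]
\label{thm:dual}
Let Assumptions \ref{ass:main} and \ref{ass:first} hold with $(\alpha_0,w_0,\bbA_0^*,\widehat\bbA^*)$ in place of $(V_0,\zeta_0,\bbA_0,\widehat\bbA)$ and with the term in $\widehat\zeta$ omitted. In case (A), suppose also that the second moment of $\max_j|m(Z,\widehat T^*b_j)|$, given the hold-out sample, is $O_P(1)$. Then the conclusions of Theorem \ref{thm:value} hold for $\|\widehat\alpha-\alpha_0\|$.
\end{theorem}

Theorem \ref{thm:dual} gives Theorem 7.2 of CNS, whose proof also proceeds from condition (B).

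\subsection{Discussion and Related Results}

We first explain why Assumption \ref{ass:first} is present.

\begin{proposition}[Failure without Assumption \ref{ass:first}]
\label{prop:counter}
There are a process, a dictionary, and a first stage satisfying Assumption \ref{ass:main}, with $\E[b(X)b(X)']$ equal to the identity, for which $\inf_\rho Q(\rho)=-\infty$ with probability tending to one.
\end{proposition}

In case (A), our proof does not use the penalty to dominate the first-stage error. The penalty can therefore be lowered.

\begin{corollary}[Faster Rate with a Smaller Penalty]
\label{cor:fast}
Suppose Assumptions \ref{ass:main}(2), (3), (5) and \ref{ass:first}(A) hold. Let $r\to0$ with $\sqrt{\ln(2p)/n}=o(r)$ and $\varepsilon_n^2=O(r)$. If the approximation bound in Assumption \ref{ass:main}(1) holds at the single value $s=\lceil r^{-2/(2\xi+1)}\rceil$, then
\[
\|\widehat V-V_0\|=O_P\big(r^{2\xi/(2\xi+1)}+\varepsilon_n\big).
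\]
\end{corollary}

For example, if $d\ge1/4$ and $p\le Cn^C$, the choice $r=n^{-1/2}\ln n$ gives the rate $(\ln^2n/n)^{\xi/(2\xi+1)}+n^{-d}$. This is faster than \eqref{eq:rate} by a power of $n$. It requires the approximation bound at a larger $s$ than Theorem \ref{thm:value} does.

\begin{remark}[Verification of Condition (A)]
Condition (A) follows from Assumption \ref{ass:main}(3) whenever $\widehat\bbA$ is $\beta$ times an estimated transition kernel supported where $|b|_\infty\le C$. An example is the estimator based on choice probabilities in Remark 7.1 of CNS.
\end{remark}

\begin{remark}[Coordinatewise First Stages]
Remark 7.2 of CNS estimates each $\bbA_0b_j$ by a separate regression. Theorem \ref{thm:value} remains valid in case (A) if Assumption \ref{ass:main}(5) is weakened accordingly to
\begin{equation}
\label{eq:coord}
\|\widehat\zeta-\zeta_0\|+\max_j\|(\widehat\bbA-\bbA_0)b_j\|=O_P(\varepsilon_n).
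\end{equation}
Indeed, given the hold-out sample, $\widehat G_{jk}$ and $\widehat M_j$ have means $\ip{\widehat Tb_j}{\widehat Tb_k}$ and $\ip{Tb_j}{\widehat\zeta}$. By Cauchy--Schwarz, these are within $O_P(\varepsilon_n)$ of $G_{jk}$ and $M_j$, uniformly in $j,k$. The summands have envelope $O_P(1)(1+|\widehat\zeta|)$, so Lemma \ref{lem:max} bounds all deviations from the means by $O_P(\sqrt{\ln(2p)/n})$. Thus (B) holds, and the proof in case (B) does not use (5). Truncating each $\widehat\bbA b_j$ at $\pm\beta C$ enforces (A) and preserves \eqref{eq:coord}.
\end{remark}

\begin{remark}[Cross-fitting and Stationarity]
Inequalities \eqref{eq:score} and \eqref{eq:curv} are preserved when pairs $(\widehat G,\widehat M)$ are averaged. The theorems therefore extend to criteria averaged over a fixed number of folds. The proof of Theorem \ref{thm:value} uses stationarity only to bound $b(X_+)$ and to obtain \eqref{eq:norm}, where any two positive constants would serve.
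\end{remark}

\section{Conclusions}
\label{sec:concl}

The Lasso rates of CNS follow from comparing the estimator with a sparse approximation of its target, once bias is measured in mean square and noise is measured coordinatewise. The dynamics matter only through the norm bounds \eqref{eq:norm}. With bounded first-stage fits, the same argument permits a smaller penalty and yields a rate that is additive in the first-stage error.

\appendix

\section{Proof of the Main Theorem}
\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Take any $\Delta$ with $Q(\bar\rho+\Delta)\le Q(\bar\rho)$, that is,
\[
\Delta'\widehat G\Delta+r\big(|\bar\rho+\Delta|_1-|\bar\rho|_1\big)\le2(\widehat M-\widehat G\bar\rho)'\Delta.
\]
Put $u=\|b'\Delta\|$ and let $S$ be the support of $\bar\rho$. The triangle inequality, Cauchy--Schwarz, and Assumption \ref{ass:main}(2) give
\[
|\bar\rho+\Delta|_1-|\bar\rho|_1\ge|\Delta|_1-2|\Delta_S|_1\ge|\Delta|_1-2u\sqrt{s/\lambda}.
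\]
Combining the two displays with \eqref{eq:score} and $4\tau\le r$ yields
\[
\Delta'\widehat G\Delta+\tfrac r2|\Delta|_1\le Ku.
\]
Both terms on the left are nonnegative, so each is at most $Ku$. Substituting into \eqref{eq:curv},
\[
\kappa u^2\le Ku+\tau(2Ku/r)^2\le Ku+\tfrac\kappa2u^2.
\]
Hence $u\le2K/\kappa$. In particular, the nonempty closed set $\{\rho:Q(\rho)\le Q(\bar\rho)\}$ is bounded, so the minimum is attained.
\end{proof}

The only probabilistic tool is a standard form of Nemirovski's inequality \citep[see][]{DGVW}. We include its usual proof.

\begin{lemma}[Maximal Inequality]
\label{lem:max}
If $|g_k(Z)|\le F(Z)$ for $k=1,\dots,N$, then
\[
\E\max_k\Big|\frac1n\sum_{i=1}^ng_k(Z_i)-\E g_k(Z)\Big|\le\sqrt{8\ln(2N)\,\E[F(Z)^2]/n}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $2\E W/n$, where $W=\max_k|\sum_i\sigma_ig_k(Z_i)|$ and the $\sigma_i$ are independent random signs. Fix the data and put $v=\sum_iF(Z_i)^2$. Since $\cosh x\le e^{x^2/2}$, we have $\exp(t\E_\sigma W)\le\E_\sigma e^{tW}\le2Ne^{t^2v/2}$ for $t>0$. Optimizing over $t$ gives $\E_\sigma W\le\sqrt{2v\ln(2N)}$. Finally, $\E\sqrt v\le\sqrt{n\E[F(Z)^2]}$.
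\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Step 1 reduces the theorem to \eqref{eq:score} and \eqref{eq:curv}. Steps 2 and 3 verify them in case (A). Step 4 replaces those two steps in case (B).

\textbf{Step 1. (Reduction)} Put $\delta=r^{2\xi/(2\xi+1)}$ and $s=\lceil r^{-2/(2\xi+1)}\rceil$. By Assumption \ref{ass:main}(4), $r\to0$ and $s$ lies in the range of Assumption \ref{ass:main}(1) for large $n$. Let $\bar V=b'\bar\rho$ be the corresponding approximation. For large $n$,
\begin{equation}
\label{eq:sizes}
\|V_0-\bar V\|\le C\delta,\qquad r\sqrt s\le2\delta,\qquad\delta^2\le r\le\delta,
\end{equation}
where $\delta^2\le r$ holds because $\xi>1/2$. It suffices to establish \eqref{eq:score} and \eqref{eq:curv}, with probability tending to one, for a constant $\kappa$, a nonrandom $\eta=O(\delta)$, and some $\tau=o_P(r)$. For then $K=O(\delta)$ and $\tau K^2=o_P(r^2)$, so Lemma \ref{lem:basic} applies and
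\[
\|\widehat V-V_0\|\le2K/\kappa+C\delta=O(\delta).
\]
Since $r=o(n^c\varepsilon_n)$, this implies \eqref{eq:rate}.

\textbf{Step 2. (Bias)} Condition on the hold-out sample, and let $\widetilde G$ and $\widetilde M$ be the conditional means of $\widehat G$ and $\widehat M$. With probability tending to one,
\[
\|\widehat\zeta-\zeta_0\|+\|\widehat T-T\|\le\varepsilon_n\le(1-\beta)/2,
\]
and we work on this event. For $f=b'\Delta$, \eqref{eq:norm} gives $\|\widehat Tf\|\le3\|f\|$ and
\begin{equation}
\label{eq:meancurv}
\Delta'\widetilde G\Delta=\|\widehat Tf\|^2\ge\kappa\|f\|^2,\qquad\kappa=(1-\beta)^2/4.
\end{equation}
By iterated expectations, \eqref{eq:bellman}, and Cauchy--Schwarz,
\begin{align}
(\widetilde M-\widetilde G\bar\rho)'\Delta
&=\ip{Tf}{\widehat\zeta}-\ip{\widehat Tf}{\widehat T\bar V}\nonumber\\
&=\ip{(T-\widehat T)f}{\widehat\zeta}
+\ip{\widehat Tf}{(\widehat\zeta-\zeta_0)+T(V_0-\bar V)+(T-\widehat T)\bar V}
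\le\eta\|f\|.\label{eq:meanscore}
\end{align}
Here $\eta$ is a constant multiple of $\varepsilon_n+\delta$, because $\|\widehat\zeta\|\le\|\zeta_0\|+1$ and $\|\bar V\|\le\|V_0\|+C$. As $\varepsilon_n=o(r)$, we have $\eta=O(\delta)$.

\textbf{Step 3. (Noise)} Let $\tau$ be the largest absolute deviation of an entry of $\widehat G$ or $\widehat M-\widehat G\bar\rho$ from its conditional mean. H\"older's inequality turns \eqref{eq:meanscore} into \eqref{eq:score} and \eqref{eq:meancurv} into \eqref{eq:curv}. These $p^2+p$ entries are sample averages of
\[
\widehat Tb_j(X)\,\widehat Tb_k(X)\qquad\text{and}\qquad
\big(b_j(X)-\beta b_j(X_+)\big)\widehat\zeta(X)-\widehat Tb_j(X)\,\widehat T\bar V(X).
\]
With $B=2C+\operatorname{ess\,sup}_x|\widehat\bbA b(x)|_\infty$, all of these functions are bounded in absolute value by $F=B(B+|\widehat\zeta|+|\widehat T\bar V|)$, and $\|F\|=O_P(1)$ by (A). Lemma \ref{lem:max} and Markov's inequality, applied conditionally, give $\tau=O_P(\sqrt{\ln(2p)/n})$. This is $o_P(r)$ since $p\le Cn^C$ and $d<1/2$. Case (A) is proved.

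\textbf{Step 4. (Case (B))} Center at $G$ and $M$ instead. For $f=b'\Delta$, \eqref{eq:norm} gives
\[
\Delta'G\Delta\ge(1-\beta)^2\|f\|^2,\qquad
(M-G\bar\rho)'\Delta=\ip{Tf}{T(V_0-\bar V)}\le4C\delta\|f\|.
\]
Thus \eqref{eq:score} and \eqref{eq:curv} hold with $\kappa=(1-\beta)^2$, $\eta=4C\delta$, and
\[
\tau=|\widehat M-M|_\infty+(1+|\bar\rho|_1)|\widehat G-G|_\infty.
\]
By (B), $\tau=o_P(r)$ provided $|\bar\rho|_1=O(1)$. This follows from a dyadic sum familiar from nonlinear approximation \citep{DeVore}. For $0\le k\le\ell=\lfloor\log_2s\rfloor$, let $\rho^{(k)}$ be the vector in Assumption \ref{ass:main}(1) with at most $2^k$ nonzero entries, and put $\rho^{(\ell+1)}=\bar\rho$. The difference $\rho^{(k+1)}-\rho^{(k)}$ has at most $3\cdot2^k$ nonzero entries, and $\|b'(\rho^{(k+1)}-\rho^{(k)})\|\le2C2^{-k\xi}$. Cauchy--Schwarz and Assumption \ref{ass:main}(2) now give
\[
\sqrt\lambda\,|\bar\rho|_1\le\|V_0\|+C+2\sqrt3\,C\sum_{k\ge0}2^{k(1/2-\xi)}<\infty.\qedhere
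\]
\end{proof}

\section{Proofs of Related Results}
\label{sec:related}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
The bounds \eqref{eq:norm} hold for $T^*$, again by Jensen's inequality and stationarity. Steps 1 and 4 above therefore apply unchanged, with $\bar\alpha=b'\bar\rho$ in place of $\bar V$. In Step 2, \eqref{eq:meancurv} is unchanged, and $\widetilde M_j=\ip{w_0}{\widehat T^*b_j}$ turns \eqref{eq:meanscore} into
\[
(\widetilde M-\widetilde G\bar\rho)'\Delta
=\ip{\widehat T^*f}{T^*(\alpha_0-\bar\alpha)+(T^*-\widehat T^*)\bar\alpha}
\le3\big(2C\delta+\varepsilon_n\|\bar\alpha\|\big)\|f\|.
\]
Step 3 applies with the envelope $F=B^2+B|\widehat T^*\bar\alpha(X)|+\max_j|m(Z,\widehat T^*b_j)|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let the $X_t$ be i.i.d.\ uniform on $[0,1)$ and let $\widehat\zeta=\zeta_0=1-\beta$, so that $V_0=1$. Put $N=n^6$. Take $b_0=1$ and the first $N$ Rademacher functions $b_1,\dots,b_N$ as the dictionary. It is orthonormal, takes values $\pm1$, and represents $V_0$ exactly. Also $\bbA_0b_0=\beta$ and $\bbA_0b_j=0$ for $j\ge1$. With $I_j=[(j-1)/N,j/N)$, define
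\[
\widehat\bbA b_0=\beta,\qquad\widehat\bbA b_j(x)=-n^2\,1\{x\in I_j\},\quad j\ge1.
\]
The intervals are disjoint, so $\|\widehat\bbA-\bbA_0\|=n^2/\sqrt N=1/n$. Hence Assumption \ref{ass:main} holds for any $\xi>1/2$, any $d\in(0,1/2)$, and any $r$ satisfying (4).

With probability at least $1-n^2/N$, the points $X_1,\dots,X_n$ of the sample fall in distinct intervals $I_{j(1)},\dots,I_{j(n)}$. On this event, the $n\times n$ matrix
\[
H_{ik}=\widehat Tb_{j(k)}(X_i)=n^21\{i=k\}+b_{j(k)}(X_i)
\]
satisfies $|Hw|_1\ge(n^2-n)|w|_1$ for all $w$. So for $n\ge2$ the system $Hw=-(1-\beta)(1,\dots,1)'$ has a solution with $|w|_1\le1/(n-1)$. Define $v$ by $v_0=1$, $v_{j(k)}=w_k$, and zero elsewhere. Then $\widehat Tb(X_i)'v=0$ for every $i$, and so $v'\widehat Gv=0$. Since $\widehat M_0=(1-\beta)^2$ and $|\widehat M|_\infty\le2$, for $t>0$ we obtain
\[
Q(tv)=t\big(r|v|_1-2\widehat M'v\big)\le t\Big(2r+\frac4{n-1}-2(1-\beta)^2\Big).
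\]
For large $n$ the last factor is negative, and $Q(tv)\to-\infty$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fast}]
The bounds \eqref{eq:sizes} still hold. Steps 2 and 3 in the proof of Theorem \ref{thm:value} give \eqref{eq:score} and \eqref{eq:curv} with $\eta=O(\delta+\varepsilon_n)$ and $\tau=O_P(\sqrt{\ln(2p)/n})=o_P(r)$. Thus $K=O(\delta+\varepsilon_n)$ and $K^2=O(r)$. Lemma \ref{lem:basic} applies with probability tending to one and gives $\|\widehat V-V_0\|\le2K/\kappa+C\delta$.
\end{proof}

\end{document}
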